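\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\FF}{\mathsf{F}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Contrast-independent quadtree ranks for Green's functions of
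short-range isotropic random conductances in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inverse $G$ of a symmetric five-point operator on a
periodic grid of $n$ points. The conductances are local functions of
independent, identically distributed variables, their law is invariant
under quarter turns, and the potential is nonnegative. No ellipticity
or moment condition is imposed. We prove that every admissible block of
the standard quadtree has expected rank $\Or(\log(n/\veps))$, with an
exponential tail, at accuracy $\veps$ relative to a prescribed bound on
$\norm{G}_2$. The constant depends only on the range of dependence of
the medium. Hence $G$ has an $\mH^2$ approximation of expected size
$\Or(n\log(n/\veps))$, and a peeling algorithm that never sees the
coefficients recovers $G$ with high probability from
$\Or(\log^2 n\,\log(n/\veps))$ solves. For nonsymmetric rates the same
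results hold with a condition number inside the logarithm. If either
hypothesis on the medium is dropped, ranks of order $\sqrt n$ occur.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about the following question. Let $G$ be the Green's
function of a discrete elliptic operator in two dimensions whose
coefficients are random and may vary over any number of orders of
magnitude. Is $G$ a hierarchical matrix ($\mH$-matrix) for the ordinary
quadtree, with ranks as small as those of the Laplacian? For short-range
media with the statistical symmetry of the square lattice, we show that
it is, up to replacing $\log(1/\veps)$ by $\log(n/\veps)$.

\subsection{Motivation and main result}\label{sec:main}

The peeling algorithm of Lin, Lu and Ying \cite{LLY} builds $G$ from a
black box that applies it to vectors. Its test vectors come from a
quadtree fixed in advance, and its cost rests on the hypothesis that the
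admissible blocks of that tree have rank $\Or(\log(1/\veps))$. The
algorithm was proposed in part as a way to upscale operators about which
nothing analytic is known, and it was tested on independent random
coefficients.

The classical bound behind this hypothesis \cite{BH} is, in two
dimensions, of order $\log^3(1/\veps)$ times the contrast. Bebendorf
\cite{Beb} points out that computations do not show a dependence on the
contrast. We shall see in Section~\ref{sec:wires} that in the worst case
the dependence is real and polynomial. An explanation of the computations
must therefore use some property of the medium. We use randomness.

Consider the periodic $N\times N$ grid, where $N\ge8$ is a power of two,
and put $n=N^2$. Let
\begin{equation}\label{eq:H}
 (Hu)(x)=\sum_{y\sim x}c(x,y)\bigl(u(x)-u(y)\bigr)+V(x)u(x),
 \qquad G=H^{-1}.
\end{equation}
The sum is over the four nearest neighbors. The rates $c(x,y)$ and the
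potential $V(x)$ are finite and nonnegative. We write $\abs{\cdot}$ for
the maximum norm on the plane and make two assumptions on the rates.
\begin{itemize}
\item[(A1)] \emph{Short range.} There are i.i.d.\ real random variables
 $\xi_x$, an integer $b\ge1$, and Borel functions $\Phi_e$ for the four
 directions $e$, such that
 $c(x,x+e)=\Phi_e\bigl((\xi_{x+z})_{\abs z\le b}\bigr)$.
\item[(A2)] \emph{Isotropy.} The field of rates that this formula defines
 on $\ZZ^2$ has a law invariant under rotation by $90$ degrees.
\end{itemize}
Examples are i.i.d.\ edge conductances with any law, critical percolation
included, and arithmetic or harmonic averages of i.i.d.\ nodal values.
The potential need not be random, and it may depend on the rates in any
way.

Fix a tolerance $0<\veps<1$ and a number $\gamma>0$. We treat two cases.
\begin{itemize}
\item[(S)] The rates are symmetric, $c(x,y)=c(y,x)$. We put
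 $\lambda=\log(n/\veps)$, and call $H$ \emph{normalized} if it is
 invertible and $\norm G_2\le\gamma$.
\item[(N)] The rates need not be symmetric. We also fix $\kappa\ge1$, put
 $\lambda=\log(n\kappa/\veps)$, and call $H$ \emph{normalized} if it is
 invertible, $\norm G_2\le\gamma$ and $\gamma\max c\le\kappa$.
\end{itemize}
For instance, in case (S) with $\gamma=1$, every $H$ with $V\ge1$ is
normalized. For a box $\mI$ of the quadtree, the \emph{far field}
$\FF(\mI)$ is the set of grid points outside $\mI$ and its eight
neighbors.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and consider case \textup{(S)}
or \textup{(N)}. There is a constant $C$ depending only on $b$ with the
following property. For each box $\mI$ of side at most $N/8$ there is a
random integer $r_\mI$, determined by the rates, such that
\[
 \PP(r_\mI>Cj\lambda)\le2^{-j},\qquad j=1,2,\dots,
\]
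and such that, for every $V\ge0$ for which $H$ is normalized, both
$G(\mI,\FF(\mI))$ and $G(\FF(\mI),\mI)$ are within $\veps\gamma$, in the
$2$-norm, of matrices of rank at most $r_\mI$.
\end{theorem}

In case (S) the bound is uniform over all laws with a given $b$. For
$\veps\le1/n$ the expected rank has the same order as the length of a
multipole expansion for the Laplacian \cite{GR}. The accuracy is measured
against $\gamma$, and not against the norm of each block as in the
definitions of \cite{LLY}.

Section~\ref{sec:alg} draws two consequences under the same assumptions.
The matrix $G$ has an $\mH^2$ approximation of expected size
$\Or(n\lambda)$ (Theorem~\ref{thm:H2}). Peeling, with the probing
patterns of \cite{LLY} and oversampling by a constant factor, recovers
$G$ from $\Or(\lambda\log^2n)$ products with $G$ and $G^\TT$
(Theorem~\ref{thm:peel}).

\subsection{Two tools}

We use two published results in an essential way.

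\emph{Fomin's identity} \cite{Fomin}. Let $p$ be a nonnegative matrix of
spectral radius less than one, and let $g=(I-p)^{-1}$. The weight $p(w)$
of a walk $w$ is the product of the entries of $p$ along its steps. Let
$\mathrm{LE}(w)$ be the self-avoiding path obtained by erasing the loops
of $w$ in chronological order. For distinct $x_1,\dots,x_m$ and distinct
$y_1,\dots,y_m$,
\begin{equation}\label{eq:fomin}
 \det[g(x_i,y_j)]=\sum_{\pi}\operatorname{sgn}(\pi)
 \sum_{w_1,\dots,w_m}p(w_1)\cdots p(w_m).
\end{equation}
Here $\pi$ runs over permutations, $w_i$ is a walk from $x_i$ to
$y_{\pi(i)}$, and $w_j$ is required to avoid $\mathrm{LE}(w_i)$ whenever
$i<j$.

\emph{The van den Berg--Kesten--Reimer (BKR) inequality}
\cite{Reimer,AGH}. Consider finitely many independent real variables. At
a given outcome, a set of variables \emph{certifies} an event if every
outcome with the same values on that set lies in the event. For Borel
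events $\mathcal E_1,\dots,\mathcal E_j$, the probability that they are
certified by $j$ pairwise disjoint sets is at most
$\prod_i\PP(\mathcal E_i)$. The events need not be monotone, and ours
will not be.

\subsection{A layered medium and the idea of the proof}\label{sec:wires}

Let the horizontal conductances be $1$, the vertical conductances be
$\delta$, and $V=1/n$, so that $\norm G_2=n$. For $\delta=0$ the rows of
the grid decouple. Within a row, the response to a unit source has mean
$N$, and each edge carries a current of at most $1/2$. All its values are
therefore at least $3N/4$. Take two nonadjacent boxes $\mI,\mJ$ of side
$N/8$ that occupy the same rows. Then $G(\mI,\mJ)$ is a direct sum of
$N/8$ matrices of norm at least $3n/32$. Raising $\delta$ to $1/(128n)$
changes $G$ by at most $4\delta n^2=n/32$. For this medium, of contrast
$128n$, the singular values satisfy
\[
 \sigma_{N/8}\bigl(G(\mI,\mJ)\bigr)\ge\norm G_2/16 .
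\]
The medium satisfies (A1). If the direction of the layers is chosen by
one coin toss, it is instead stationary and isotropic. So neither
assumption can be omitted.

The large rank comes from many disjoint channels, each of which a random
walk can follow for a long distance. We call them \emph{corridors}. The
proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item In the plane, corridors are the only source of large rank. This
 follows from \eqref{eq:fomin}.
\item No medium has many corridors crossing a square in one direction and
 many crossing it in the other. At each intersection, one of the two walks
 has probability at least $1/2$ of losing its way.
\item If a random medium typically had many corridors, then by the BKR
 inequality some square would be crossed by many of them with probability
 greater than $1/2$. By isotropy the same would hold in the perpendicular
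 direction, contradicting step 2.
\end{enumerate}
The difficulty is in step 3. Corridors that cross an annulus could be so
convoluted that they cross no square from a bounded list, and we have no
positive association with which to glue crossings together. We rule out
such behavior by working at the scale where corridors are most numerous.

\subsection{Related works}

Hierarchical approximation of inverses with rough coefficients goes back
to Bebendorf and Hackbusch \cite{BH}. It was extended to $\mH^2$-matrices
in \cite{Borm} and to a fully discrete setting in \cite{FMP}, and the
power of the logarithm was lowered to the dimension in \cite{Ma}. These
results hold for every uniformly elliptic coefficient, with constants
that depend on the contrast. The closest work in purpose is \cite{Beb},
where contrast-independent estimates are formulated in a
coefficient-dependent flux seminorm. Section~\ref{sec:wires} shows that,
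for the matrices \eqref{eq:H} and the $2$-norm, no bound polylogarithmic
in the contrast holds for all coefficients on the quadtree. For
convection-dominated problems, approximability that is robust in the
P\'eclet number is studied in \cite{Saunier}.

Stochastic homogenization gives regularity of solutions above a length
that depends on the law of the medium; see \cite{AD} for supercritical
percolation and \cite{AK} for high contrast. Theorem~\ref{thm:main}
applies at every scale and does not require the medium to homogenize.

Rigorous recovery of elliptic solvers from polylogarithmically many
products was obtained in \cite{SO,BHT}, with constants depending on the
ellipticity. Error propagation in peeling was analyzed in \cite{Chen},
and recovery of $\mH^2$-matrices in \cite{Yes}. The argument in
Section~\ref{sec:peel} follows \cite{Chen} and the sketching estimates of
\cite{HMT,TYUC}. The new input there is Theorem~\ref{thm:main}.

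Several ideas come from percolation theory. Counting crossings by
disjoint occurrence is standard there \cite{Aiz}, and the passage from
crossing counts to H\"older curves is due to Aizenman and Burchard
\cite{AB}. Step 3 plays the role of a Russo--Seymour--Welsh theorem; the
general version in \cite{KT} assumes positive association. Step 2 is an
analogue of the reciprocity between the two extremal lengths of a
quadrilateral.

\section{The rank estimate}

\subsection{Geometric setup and notations}

On level $l\ge3$ the grid is divided into $2^l\times2^l$ boxes. As in
\cite{LLY}, $\NL(\mI)$ consists of $\mI$ and its eight neighbors. The
interaction list $\IL(\mI)$ consists of the boxes of the same level that
are not in $\NL(\mI)$ and, when $l>3$, whose parents are equal or
adjacent to the parent of $\mI$. The blocks $\mI\times\mJ$ with
$\mJ\in\IL(\mI)$ are called admissible.

For an integer $R\ge1$ put
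\[
 \mB(z,R)=\{y:\abs{y-z}\le R\},\qquad
 \mA(z,R)=\{y:R\le\abs{y-z}\le2R\}.
\]
The \emph{rings} of this annulus are the sets $\abs{y-z}=R$ and
$\abs{y-z}=2R$. Constants denoted by $C$ depend only on $b$.

Let $d(x)=\sum_yc(x,y)$. The \emph{walk} steps from $x$ to $y$ with
probability $c(x,y)/d(x)$, and stops if $d(x)=0$. It does not involve $V$.

\begin{defn}
Let $D$ be a finite set, $x,y\in D$ and $\ell\ge1$. We say that
\emph{$x\to y$ in $D$ at cost $\ell$} if, with probability at least
$e^{-\ell}$, the walk from $x$ reaches $y$ within $e^\ell$ steps without
leaving $D$. An \emph{$\ell$-corridor} of $\mA(z,R)$ is a set
$D\subset\mA(z,R)$ in which this holds for some $x$ on one ring and some
$y$ on the other. The largest number of pairwise disjoint
$\ell$-corridors is denoted by $X(z,R,\ell)$.
\end{defn}

The relation persists when $D$ or $\ell$ is enlarged. If $x\to y$ in $D$
at cost $\ell$ and $y\to z$ in $D'$ at cost $\ell'$, then $x\to z$ in
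$D\cup D'$ at cost $\ell+\ell'$. Under (A1), the relation is certified by
the variables $\xi$ within distance $b$ of $D$. Finally
$X(z,R,\ell)\le8R$, the size of the inner ring.

\subsection{From singular values to corridors}

The following lemma is deterministic.

\begin{lemma}\label{lem:rank}
Suppose that $\norm G_2\le\gamma$ and $\gamma\max c\le\kappa$, with
$\kappa\ge1$. Let $\mA=\mA(z,R)$, where $4R+2<N$, and let $S_1,S_2$ be
the parts of the grid inside and outside $\mA$, in either order. Put
$\ell=13\log(n\kappa/\veps)$ and $k=X(z,R,\ell)+1$. Then
$\sigma_{4k}(G(S_1,S_2))\le\veps\gamma$.
\end{lemma}

\begin{proof}
Let $p_V(x,y)=c(x,y)/(d(x)+V(x))$. This is the transition matrix of a
walk with killing, and its spectral radius is less than one because $H$
is invertible. For a set $S$ let $G_S=H(S,S)^{-1}$. The Neumann series
gives $0\le G_S\le G(S,S)$ entrywise, so $\norm{G_S}_2\le\gamma$. No edge
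joins $S_1$ to $S_2$, and two block eliminations give
\[
 G(S_1,S_2)=G_{S_1\cup\mA}(S_1,S_1)\,H(S_1,\mA)\,G_\mA\,
 H(\mA,S_2)\,G(S_2,S_2).
\]
The two blocks of $H$ have norm at most $4\max c$. They involve only the
rings $\partial_1$ and $\partial_2$ next to $S_1$ and $S_2$,
respectively. Write $G_\mA=g\operatorname{diag}(d+V)^{-1}$, where
$g=(I-p_V(\mA,\mA))^{-1}$. Since $(d(y)+V(y))^{-1}\le G(y,y)\le\gamma$,
\[
 \sigma_{4k}(G(S_1,S_2))\le16\kappa^2\gamma\,
 \sigma_{4k}(g(\partial_1,\partial_2)).
\]
Moreover $\sum_yG(x,y)V(y)=1$ and $\sum_yG(x,y)\le N\gamma$. Hence every
row sum of $g$ is at most $\tau:=5N\kappa$.

Put $\eta=\veps/(16\kappa^2)$ and suppose that
$\sigma_{4k}(g(\partial_1,\partial_2))\ge\eta$. By the Cauchy--Binet
formula, the squares of the minors of order $4k$ sum to at least
$\eta^{8k}$. So one minor has modulus at least $(\eta/n)^{4k}$. Number
its rows $x_1,\dots,x_{4k}$ in cyclic order along $\partial_1$, and apply
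\eqref{eq:fomin} with the even rows placed first. The walks from the even
points have total weight at most $\tau^{2k}$. Hence there are $2k$
disjoint self-avoiding paths in $\mA$, from the even points to
$\partial_2$, for which
\begin{equation}\label{eq:odd}
 \prod_{i\text{ odd}}W_i\ge(\eta/n)^{4k}\tau^{-2k}.
\end{equation}
Here $W_i$ is the total $p_V$-weight of the walks in $\mA$ from $x_i$ to
$\partial_2$ that avoid these paths.

Remove the paths from $\mA$, and for odd $i$ let $D_i$ be the component
containing $x_i$. These components are distinct. Indeed, the paths from
$x_{i-1}$ and $x_{i+1}$ (indices modulo $4k$), joined through the hole
and through the exterior of the annulus, form a Jordan curve that
separates $x_i$ from the other odd points.

Let $\pi_i$ be the probability that the killed walk from $x_i$ reaches
$\partial_2$ inside $D_i$. Then $W_i\le\tau\pi_i$, so \eqref{eq:odd}
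gives $\prod\pi_i\ge\theta^k$ with $\theta=(\eta/(n\tau))^4$. At least
$k$ of the $2k$ numbers $\pi_i$ are therefore at least $\theta$. The
killed walk survives in $\mA$ for more than $2\tau/\theta$ steps with
probability at most $\theta/2$. For each of these indices, it thus
reaches some particular point of $\partial_2$, inside $D_i$ and within
$2\tau/\theta$ steps, with probability at least $\theta/(2n)$. Removing
the killing only increases this probability. Since $n\ge64$, we have
$2n\tau/\theta\le(n\kappa/\veps)^{13}=e^\ell$. We have found $k$ disjoint
$\ell$-corridors, contrary to the definition of $k$.
\end{proof}

\subsection{Counting corridors: outline and preparation}

In this subsection and the next we work on $\ZZ^2$. The goal is the
following estimate.

\begin{theorem}\label{thm:corr}
Assume \textup{(A1)} and \textup{(A2)}. For all integers $R,j\ge1$ and
all $\ell\ge\log(5R)$,
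\[
 \PP\bigl(X(0,R,\ell)\ge Cj\ell\bigr)\le2^{-j}.
\]
\end{theorem}

Four lemmas are needed. The first reduces the theorem to a bound on a
median, and the second is step 2 of Section~\ref{sec:wires}. The last two
show that a corridor either contains many disjoint corridors of a smaller
scale or crosses a square with room to spare.

Let $m(R,\ell)$ be the least integer $m$ with
$\PP(X(0,R,\ell)\ge m)\le1/2$, and put $\beta=8b+1$.

\begin{lemma}\label{lem:tail}
Write $X=X(0,R,\ell)$ and $m=m(R,\ell)$. There are
$\lfloor X/\beta\rfloor$ $\ell$-corridors of $\mA(0,R)$ at mutual
distances greater than $2b$. Under \textup{(A1)},
$\PP(X\ge\beta jm)\le2^{-j}$ and $\EE X\le2\beta m$.
\end{lemma}

\begin{proof}
We may take the $X$ disjoint corridors to be connected. Each joins the
two rings, so they are cyclically ordered. Keep every $\beta$th one,
$\lfloor X/\beta\rfloor$ in all. A path in the annulus between two of
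those kept meets at least $\beta-1$ others, so it has more than $8b$
steps. On the other hand, two points of the annulus at distance at most
$2b$ are joined in it by at most $8b$ steps: along an L-shaped path if
$R>b$, and by way of the inner ring if $R\le b$. This proves the first
claim.

If $X\ge\beta jm$, then $j$ disjoint sets of variables each certify the
event $X\ge m$. The BKR inequality gives the tail bound, and summing over
$j$ gives the bound on the mean.
\end{proof}

The other three lemmas involve no assumption on the medium.

\begin{lemma}\label{lem:cross}
Let $D_1,\dots,D_k$ be pairwise disjoint, with $x_i\to y_i$ in $D_i$ at
cost $\ell$. Let $D'_1,\dots,D'_k$ be pairwise disjoint, with
$x'_j\to y'_j$ in $D'_j$ at cost $\ell$. Suppose that, for all $i$ and
$j$, every path from $x_i$ to $y_i$ in $D_i$ meets every path from $x'_j$
to $y'_j$ in $D'_j$. Then $k\le120\ell$.
\end{lemma}

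\begin{proof}
Let $w_i$ be the walk from $x_i$, stopped at $y_i$ and conditioned on the
event that defines $x_i\to y_i$. Define $w'_j$ in the same way, and take
all these walks independent. Choose a common vertex $v_{ij}$ of $w_i$ and
$w'_j$. The $k^2$ vertices $v_{ij}$ are distinct. Order those on each walk
by the times of their first visits. At least $k^2-2k$ of them have both a
successor $v_{ij'}$ on $w_i$ and a successor $v_{i'j}$ on $w'_j$.

Independently of the walks, choose two independent uniformly random
subsets $S,S'$ of $\{1,\dots,k\}$. Call a pair $(i,j)$ with both
successors \emph{active} if
\[
 i\notin S,\qquad i'\in S,\qquad j\notin S',\qquad j'\in S'.
\]
The expected number of active pairs is at least $(k^2-2k)/16$.

Now fix $S,S'$, and put $E=\bigcup_{i\in S}D_i$ and
$E'=\bigcup_{j\in S'}D'_j$. Let $U$ be the set of vertices from which the
unconditioned walk hits $E'$ strictly before $E$ with probability at most
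$1/2$. From a vertex outside $U$, it hits $E$ strictly before $E'$ with
probability at most $1/2$.

Say that a walk makes $s$ passages from $U$ to $E'$ if there are times
$t_1<t_1'<\dots<t_s<t_s'$ at which it is alternately in $U$ and in $E'$.
By the strong Markov property, the unconditioned walk makes $s$ passages
before hitting $E$ with probability at most $2^{-s}$. For $i\notin S$ the
walk $w_i$ avoids $E$, and the conditioning multiplies probabilities by
at most $e^\ell$. Its expected number of passages is therefore at most
\[
 \sum_{s\ge1}\min(1,e^\ell2^{-s})\le\ell/\log2+2\le3.5\,\ell .
\]
The same bound holds for the passages of $w_j'$ from the complement of
$U$ to $E$, when $j\notin S'$.

Let $(i,j)$ be active. If $v_{ij}\in U$, the part of $w_i$ between the
first visits of $v_{ij}$ and $v_{ij'}$ is a passage from $U$ to $E'$.
Otherwise the part of $w'_j$ between $v_{ij}$ and $v_{i'j}$ is a passage
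of the second kind. A successor of an active pair is not active, so the
passages obtained on any one walk occupy disjoint time intervals. Hence
$(k^2-2k)/16\le7k\ell$, which gives the result.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $D$ be an $\ell$-corridor of $\mA(0,R)$, where $\ell\ge\log(5R)$, and
let $\rho$ be an integer with $1\le\rho\le R/4$. There are points
$y_0,\dots,y_M$ in $D$ such that:
\begin{enumerate}
\item[\textup{(i)}] $\abs{y_M-y_0}\ge R-3\rho$;
\item[\textup{(ii)}] $y_a\to y_{a+1}$ in $D\cap\mB(y_a,9\rho)$ at cost
 $40\ell$, for $0\le a<M$;
\item[\textup{(iii)}] $D$ contains $M$ pairwise disjoint sets, each a
 $50\ell$-corridor of some $\mA(z,\rho)$ with $z\in\rho\ZZ^2$ and
 $\abs z\le2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first record two facts. Suppose that $x\to y$ in a set $F$ at cost
$t$, and that $F$ has at most $e^{2t}$ points.

(a) \emph{Let $F'$ be the set of $v\in F$ such that $x\to v$ and
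$v\to y$ in $F$, each at cost $4t$. Then $x\to y$ in $F'$ at cost $2t$.}
Indeed, by the strong Markov property, the successful trajectories
through a given $v\notin F'$ have probability less than $e^{-4t}$. Those
that stay in $F'$ thus have probability at least
$e^{-t}-e^{-2t}\ge e^{-2t}$.

(b) \emph{Assign a set $S_u$ to each $u\in F$. There is a trajectory from
$x$ to $y$ in $F$ such that, whenever a segment of it runs from $u$ to
$v$ inside $S_u$, we have $u\to v$ in $F\cap S_u$ at cost $5t$.} Indeed,
the probability that an offending segment of at most $e^t$ steps starts
at a given time is at most $e^{2t}e^{-5t}$. There are at most $e^t$
starting times, and $e^{-2t}<e^{-t}$.

The set $D$ has at most $(4R+1)^2\le e^{2\ell}$ points. Apply (b) to $D$
with $S_u=\mB(u,3\rho)$. Let $u_0$ be the start of the resulting
trajectory, and let $u_{i+1}$ be its first point after $u_i$ at distance
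$3\rho$ from $u_i$, for as long as there is one. The last point $u_s$
satisfies $\abs{u_s-u_0}\ge R-3\rho$, and
\[
 u_i\to u_{i+1}\quad\text{in }F_i:=D\cap\mB(u_i,3\rho)
 \text{ at cost }5\ell .
\]
Fact (a) gives $F_i'\subset F_i$ in which $u_i\to u_{i+1}$ at cost
$10\ell$. Every $v\in F'_i$ satisfies $u_i\to v$ and $v\to u_{i+1}$ in
$F_i$ at cost $20\ell$. Choose $z\in\rho\ZZ^2$ with $\abs z\le2R$ and
$\abs{z-u_i}<\rho$. Every trajectory from $u_i$ to $u_{i+1}$ crosses
$\mA(z,\rho)$. By (b), applied to $F_i'$ with all $S_u$ equal to this
annulus, $F'_i$ contains a $50\ell$-corridor of $\mA(z,\rho)$.

We now erase loops from the sequence $F_0',\dots,F'_{s-1}$. Put $y_0=u_0$.
If $y_a=u_i$ with $i<s$, \emph{select} $F'_i$, let $j\ge i$ be the last
index for which $F'_j$ meets $F'_i$, and put $y_{a+1}=u_{j+1}$. The
process ends at $y_M=u_s$, which gives (i). For $v\in F'_i\cap F'_j$ we
have $u_i\to v$ in $F_i$ and $v\to u_{j+1}$ in $F_j$, each at cost
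$20\ell$. Since $F_i\cup F_j\subset\mB(u_i,9\rho)$, this gives (ii). The
$M$ selected sets are disjoint by construction, which gives (iii).
\end{proof}

Let $\mathcal L$ be the set of the eight linear forms $\pm x_1$,
$\pm x_2$, $\pm x_1\pm x_2$ on the plane. For $\varphi\in\mathcal L$ put
$\varphi^\perp(x_1,x_2)=\varphi(x_2,-x_1)$. We write $\osc$ for the
maximum minus the minimum.

\begin{lemma}\label{lem:geom}
For every $K\ge1$ there is $a_0$ with the following property. Let
$a\ge a_0$, and let $z_0,\dots,z_M\in\RR^2$ satisfy
$\abs{z_{t+1}-z_t}\le1$, $\abs{z_M-z_0}\ge a$ and $M\le Ka^2$. Then there
are $i<j$ and $\varphi\in\mathcal L$ such that
\[
 \varphi(z_j)-\varphi(z_i)\ge\osc_{i\le t\le j}\varphi^\perp(z_t)+10 .
\]
\end{lemma}

\begin{proof}
For a continuous curve $\zeta:[0,1]\to\RR^2$ define
\[
 e(\zeta)=\max_{\varphi\in\mathcal L,\ s\le t}
 \Bigl(\varphi(\zeta(t))-\varphi(\zeta(s))
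 -\osc_{[s,t]}\varphi^\perp\circ\zeta\Bigr).
\]
We claim that $e(\zeta)>0$ unless $\zeta$ is constant. Suppose that
$e(\zeta)=0$. On any subarc, looking at the part between the extreme
points of $\varphi$ gives $\osc\varphi\le\osc\varphi^\perp$. Exchanging
the two forms gives equality. Let $\delta>0$ be the diameter of $\zeta$,
and take a shortest parameter interval whose image has diameter $\delta$.
On it both coordinates oscillate by $\delta$. By minimality, each attains
its extremes only at the ends. So the arc joins opposite corners of a
square of side $\delta$ and otherwise lies in its interior. One diagonal
form then oscillates by $2\delta$ and the other by less. This
contradiction proves the claim.

The functional $e$ is continuous in the uniform norm. By the
Arzel\`a--Ascoli theorem, there is an absolute constant $e_0>0$ such that
$e(\zeta)\ge e_0$ whenever $\abs{\zeta(1)-\zeta(0)}=1$ and
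$\abs{\zeta(t)-\zeta(s)}\le3\abs{t-s}^{1/3}$ for all $s,t$.

Choose $u<v$ maximizing $\abs{z_v-z_u}^3/(v-u)$, and put
$\delta=\abs{z_v-z_u}$. The maximum is at least $a/K$, and
$v-u\ge\delta$, so $\delta^2\ge a/K$. By maximality,
\[
 \abs{z_{t}-z_{s}}\le\delta\Bigl(\frac{t-s}{v-u}\Bigr)^{1/3},
 \qquad u\le s\le t\le v.
\]
The polygon through $z_u/\delta,\dots,z_v/\delta$, with equal parameter
steps, therefore satisfies the two conditions above. Take a subarc that
realizes $e\ge e_0$, undo the scaling, and move its ends inward to
vertices. This loses at most $4$, so the excess is at least
$e_0\sqrt{a/K}-4$. For large $a$ this is at least $10$.
\end{proof}

\subsection{Counting corridors: details}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Fix $R_*$ and let
\[
 \nu=\sup\{m(R,\ell)/\ell:\ 1\le R\le R_*,\ \ell\ge\log(5R)\}.
\]
This is finite because $m(R,\ell)\le8R+1$. By Lemma~\ref{lem:tail} it
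suffices to prove $\nu\le C$, independently of $R_*$. Choose $R$ and
$\ell$ such that $m:=m(R,\ell)\ge\nu\ell/2$. We must show that
$m\le C\ell$.

Put $K=3\cdot10^7\beta^2$. Let $a=\max(a_0,3)$, with $a_0$ from
Lemma~\ref{lem:geom}, and let $A=10a$. These constants depend only on
$b$. We may assume that $m\ge\max(4\beta,8A+1)$. Then $R\ge A$, and
$\rho=\lfloor R/A\rfloor$ is at least $R/(2A)$.

\emph{Many corridors have short chains.} Let
\[
 Y=\sum_{z\in\rho\ZZ^2,\ \abs z\le2R}X(z,\rho,50\ell).
\]
There are at most $81A^2$ terms. By the choice of $R$ and $\ell$,
\[
 m(\rho,50\ell)\le50\nu\ell\le100m,
\]
so Lemma~\ref{lem:tail} gives $\EE Y\le16200\,\beta A^2m$. Also
$\PP(X(0,R,\ell)\ge m-1)>1/2$. Hence, with probability at least $1/4$,
\begin{equation}\label{eq:good}
 X(0,R,\ell)\ge m-1\quad\text{and}\quad Y\le65000\,\beta A^2m .
\end{equation}
On this event there are at least $m/(2\beta)$ $\ell$-corridors of
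$\mA(0,R)$ at mutual distances greater than $2b$. Apply
Lemma~\ref{lem:chain} to each. By (iii), the lengths $M$ of their chains
sum to at most $Y$. So at least $m/(4\beta)$ of the chains satisfy
\[
 M\le260000\,\beta^2A^2\le Ka^2 .
\]

\emph{A short chain crosses a square.} Consider such a chain, in a
corridor $D$. The points $y_t/(9\rho)$ satisfy the hypotheses of
Lemma~\ref{lem:geom}, because $(R-3\rho)/(9\rho)\ge(A-3)/9\ge a$. We
obtain $i<j$ and $\varphi$ with
\[
 \varphi(y_j)-\varphi(y_i)\ge h+90\rho,\qquad
 h=\osc_{i\le t\le j}\varphi^\perp(y_t).
\]
By (ii), $y_i\to y_j$ at cost $\ell_1:=40Ka^2\ell$ in the set
$F=D\cap\bigcup_{i\le t<j}\mB(y_t,9\rho)$. On $F$ the form
$\varphi^\perp$ oscillates by at most $h+36\rho$. We can therefore choose
$\alpha,\alpha',s\in2\rho\ZZ$, with $0<s\le h+40\rho$, such that
\begin{equation}\label{eq:type}
 \alpha\le\varphi^\perp\le\alpha+s\ \text{ on }F,\qquad
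 \varphi(y_i)<\alpha',\qquad\varphi(y_j)>\alpha'+s .
\end{equation}
Call $(\varphi,\alpha,\alpha',s)$ a \emph{type}. A set $F\subset\mB(0,2R)$
has this type if it contains two points $y_i\to y_j$, at cost $\ell_1$ in
$F$, for which \eqref{eq:type} holds. The numbers $\alpha,\alpha',s$ are
$\Or(A\rho)$ in modulus, so the number $T$ of types that can occur is
bounded in terms of $b$.

\emph{One type is likely.} On the event \eqref{eq:good}, at least
$m/(4\beta T)$ of the sets $F$ share a type. Hence there is a fixed type
for which, with probability at least $1/(4T)$, there are at least
$m/(4\beta T)$ sets of that type at mutual distances greater than $2b$.

Put $k=\lfloor120\ell_1\rfloor+1$ and $j_0=\lceil\log_2(4T)\rceil+1$. Let
$\mathcal E$ be the event that there are $k$ pairwise disjoint sets of
the fixed type. Suppose that $m\ge4\beta Tj_0k$. Then, with probability
at least $1/(4T)$, the event $\mathcal E$ is certified by $j_0$ disjoint
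sets of variables. The BKR inequality gives
\[
 \PP(\mathcal E)^{j_0}\ge1/(4T)>2^{-j_0},
\]
so $\PP(\mathcal E)>1/2$.

\emph{Rotation.} The square
$Q=\{\alpha'\le\varphi\le\alpha'+s,\ \alpha\le\varphi^\perp\le\alpha+s\}$
has its center in $\ZZ^2$, because $\alpha,\alpha',s$ are even. Let
$\mathcal E'$ be the image of $\mathcal E$ under a quarter turn about that
center. By stationarity and (A2), $\PP(\mathcal E')>1/2$. So some medium
lies in both events.

Regard lattice paths as polygonal curves. By \eqref{eq:type}, a path
between the two marked points inside one of the sets for $\mathcal E$
crosses $Q$ between two opposite sides. The corresponding paths for
$\mathcal E'$ cross $Q$ between the other two sides. Such curves
intersect, and lattice paths that intersect share a vertex.
Lemma~\ref{lem:cross} now gives $k\le120\ell_1$, which is false. Therefore
$m<4\beta Tj_0k\le C\ell$.
\end{proof}

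\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Case} (N). Let $\mI$ have side $s\le N/8$. If $s\le4$ or
$N\le4b+12$, take $r_\mI=s^2\le C$. Otherwise translate $\mI$ to
$\{0,\dots,s-1\}^2$ and put $z=(s/2,s/2)$ and $R=s/2+1$. The annulus
$\mA(z,R)$ separates $\mI$ from $\FF(\mI)$. Its $b$-neighborhood does not
wrap around the torus, so the rates on it have the same law as on
$\ZZ^2$. Define
\[
 r_\mI=4X(z,R,13\lambda)+3 .
\]
Lemma~\ref{lem:rank} gives the approximation property for every $V$ for
which $H$ is normalized. Theorem~\ref{thm:corr} gives the tail bound.

\emph{Case} (S). Put $W=4n^2/(\veps\gamma)$ and $\tilde c=\min(c,W)$. The
new rates satisfy (A1) and (A2) with the same $b$. They are positive on
the same edges as before, so the new operator has an inverse $\tilde G$,
and $\tilde G-G$ is positive semidefinite.

Regard $V(x)$ as a conductance from $x$ to the ground. By Thomson's
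principle \cite{LP}, $f^\TT Gf$ is the least energy of a flow from the
sources $f$ to the ground, and the minimizer is the current $J$. A unit
point source sends at most unit current through any edge, so
$\abs{J_e}\le\norm f_1$. Use $J$ as a trial flow for $\tilde c$. There
are $2n$ grid edges, and $1/\tilde c\le1/c+1/W$ on those with $c>0$.
Therefore
\[
 f^\TT\tilde Gf\le f^\TT Gf+\frac{2n}{W}\norm f_1^2
 \le f^\TT Gf+\frac{\veps\gamma}2\norm f_2^2 .
\]
Thus $\norm{\tilde G-G}_2\le\veps\gamma/2$ and
$\norm{\tilde G}_2\le2\gamma$. Apply case (N) to $\tilde c$, with
$(\gamma,\veps,\kappa)$ replaced by $(2\gamma,\veps/4,8n^2/\veps)$. The
two errors add up to at most $\veps\gamma$, and the new value of
$\lambda$ is $\Or(\log(n/\veps))$. \qed

\section{Hierarchical representation and its construction}\label{sec:alg}

Throughout this section we keep the assumptions of
Theorem~\ref{thm:main}. Dividing $\veps$ by a fixed power of $n$ changes
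$\lambda$ only by a constant factor.

\subsection{$\mH^2$ representation}

An $\mH^2$-matrix stores the blocks between neighboring leaves in full.
Each admissible block has the form $U_\mI N_{\mI\mJ}(U'_\mJ)^\TT$, where
the bases $U_\mI,U'_\mI$ of a box are expressed by transfer matrices in
the bases of its children.

\begin{theorem}\label{thm:H2}
Assume \textup{(A1)} and \textup{(A2)}, in case \textup{(S)} or
\textup{(N)}. There is a random variable $Z$ with $\EE Z\le Cn\lambda$
such that, whenever $H$ is normalized, some $\mH^2$-matrix $\widehat G$
on the quadtree is stored in at most $Z$ numbers and satisfies
$\norm{G-\widehat G}_2\le\veps\gamma$.
\end{theorem}

\begin{proof}
We use the standard bottom-up compression. Let the leaves have side $s$,
the least power of two with $s^2\ge\lambda$. If $N<8s$, store $G$ in
full. Otherwise apply Theorem~\ref{thm:main} with $\veps'=\veps/n^3$.

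For a leaf, let $U_\mI$ consist of the left singular vectors of
$G(\mI,\FF(\mI))$ with singular values above $\veps'\gamma$. For any other
box, do the same after projecting the columns onto the bases of the
children. Projection does not increase singular values, so $U_\mI$ has at
most $r_\mI$ columns. The far field of a box is contained in those of its
children. Adding the errors over the descendants of $\mI$ gives
\[
 \norm{(I-U_\mI U_\mI^\TT)G(\mI,\FF(\mI))}_2\le n\veps'\gamma .
\]
Construct $U'_\mI$ from $G^\TT$ in the same way, and put
$N_{\mI\mJ}=U_\mI^\TT G(\mI,\mJ)U'_\mJ$. There are at most $20n$
admissible blocks, each with error at most $2n\veps'\gamma$. The total
error is thus at most $\veps\gamma$.

The leaf bases and neighboring blocks take $\Or(ns^2)$ numbers. The
transfer matrices and the $N_{\mI\mJ}$ take $\Or(\sum_\mI r_\mI^2)$. There
are $\Or(n/\lambda)$ boxes, and $\EE r_\mI^2\le C\lambda^2$.
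\end{proof}

\subsection{Peeling}\label{sec:peel}

Following \cite{LLY}, color the boxes of a level by their two indices
modulo $8$. Let $\mS(\mI)$ be the union of the boxes with the color of
$\mI$. Algorithm~\ref{alg:peel} is the $\mH^1$ version of their method
with a different treatment of each block: the left and right tests are
independent, the oversampling is proportional to the rank, and there is
no truncation. Given $k\ge2$, let $L$ be the last level whose boxes have
at least $4k+3$ points. If there is no such level $L\ge3$, then
$n=\Or(k)$ and we read off $G$ column by column.

\begin{algorithm}[ht]
\begin{small}
\begin{algorithmic}[1]
\STATE Set $\widehat G=0$.
\FOR{$l=3$ to $L$}
\STATE For each color class $\mS$, draw independent standard Gaussian
 matrices $\Omega_\mS$ and $\Psi_\mS$ supported on the rows $\mS$, with
 $2k+1$ and $4k+3$ columns.
\STATE Form $Y_\mS=(G-\widehat G)\Omega_\mS$ and
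 $Z_\mS=\Psi_\mS^\TT(G-\widehat G)$ for all colors.
\FOR{each admissible block $\mI\times\mJ$ on level $l$}
\STATE Let $Q$ have $2k+1$ orthonormal columns whose span contains the
 range of $Y_{\mS(\mJ)}(\mI,:)$.
\STATE Set $\widehat G(\mI,\mJ)=
 Q\bigl(\Psi_{\mS(\mI)}(\mI,:)^\TT Q\bigr)^\dagger Z_{\mS(\mI)}(:,\mJ)$.
\ENDFOR
\ENDFOR
\STATE For each of the $16$ classes of leaves modulo $4$, apply
 $G-\widehat G$ to the matrix with an identity block on each leaf of the
 class. Then read off all blocks between neighboring leaves.
\end{algorithmic}
\end{small}
\caption{Peeling on the quadtree with rank parameter $k$}
\label{alg:peel}
\end{algorithm}

\begin{theorem}\label{thm:peel}
Assume \textup{(A1)} and \textup{(A2)}, in case \textup{(S)} or
\textup{(N)}, and let $k=\lceil C\lambda\log n\rceil$ with $C$ large
enough. Algorithm~\ref{alg:peel} uses $\Or(\lambda\log^2n)$ products with
$G$ and $G^\TT$. With probability at least $1-1/n$, the medium has the
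following property. For each $V\ge0$ for which $H$ is normalized, the
output satisfies $\norm{G-\widehat G}_2\le\veps\gamma$ with probability at
least $1-1/n$ over the test vectors.
\end{theorem}

\begin{proof}
Each level, and also the last step, uses $\Or(k)$ products. Apply
Theorem~\ref{thm:main} with $\veps'=\veps/n^4$. By a union bound, all
$r_\mI$ are at most $k$ with probability at least $1-1/n$. Fix such a
medium and a normalized $H$.

Let $E_l$ equal $G-\widehat G$ on the admissible blocks of levels up to
$l$, and zero elsewhere, so that $E_2=0$. Condition on $E=E_{l-1}$, and
consider an admissible block $B=G(\mI,\mJ)$ on level $l$. The boxes in
$\NL(\mI)\cup\IL(\mI)$ have distinct colors. Writing
$\Omega=\Omega_{\mS(\mJ)}$ and $\Psi=\Psi_{\mS(\mI)}$, the data used for
this block are therefore
\[
 Y=B\,\Omega(\mJ,:)+E(\mI,:)\Omega,\qquad
 Z=\Psi(\mI,:)^\TT B+\Psi^\TT E(:,\mJ).
\]
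Since $E(\mI,\mJ)=0$, the two terms in each sum are independent. Put
$e_1=\norm{E(\mI,\mS(\mJ))}_F$ and $e_2=\norm{E(\mS(\mI),\mJ)}_F$.

We use the following fact \cite[Propositions 10.1 and 10.2]{HMT}. If
$\Gamma$ is a standard Gaussian $q\times(2q+1)$ matrix with $q\ge2$, and
$\Gamma'$ is an independent standard Gaussian matrix, then
$\EE\norm{M\Gamma'\Gamma^\dagger}_F^2=\norm M_F^2$ for any fixed $M$ of
compatible size.

Let $P$ contain the first $k$ right singular vectors of $B$, and put
$t=\norm{B-BPP^\TT}_F$ and $\Gamma=P^\TT\Omega(\mJ,:)$. Then
\[
 Y\Gamma^\dagger P^\TT=BPP^\TT+
 \bigl[(B-BPP^\TT)\Omega(\mJ,:)+E(\mI,:)\Omega\bigr]\Gamma^\dagger P^\TT .
\]
The bracket is independent of $\Gamma$, and the left side has range in
that of $Q$. So $B'=(I-QQ^\TT)B$ satisfies
$\EE\norm{B'}_F^2\le2t^2+e_1^2$. Next,
\[
 \widehat G(\mI,\mJ)-B=-B'+Q\bigl(\Psi(\mI,:)^\TT Q\bigr)^\dagger
 \bigl[\Psi(\mI,:)^\TT B'+\Psi^\TT E(:,\mJ)\bigr].
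\]
The two terms on the right are orthogonal. Given $Q$, the bracket is
independent of $\Psi(\mI,:)^\TT Q$. Hence
\[
 \EE\norm{\widehat G(\mI,\mJ)-B}_F^2=2\,\EE\norm{B'}_F^2+e_2^2
 \le4t^2+2e_1^2+e_2^2 .
\]
Sum over the blocks of level $l$. Because the colors in an interaction
list are distinct, $\sum e_1^2$ and $\sum e_2^2$ are each at most
$\norm E_F^2$. An interaction list has at most $55$ boxes, so
$\sum t^2\le55n(\veps'\gamma)^2$. Thus
\[
 \EE\norm{E_l}_F^2\le4\,\EE\norm{E_{l-1}}_F^2+220\,n(\veps'\gamma)^2 .
\]
As $4^L\le n$, this gives $\EE\norm{E_L}_F^2\le220\,n^2(\veps'\gamma)^2$.

Each of the $16$ test matrices in the last step has norm at most
$\sqrt n$. The error on the neighboring blocks is therefore at most
$4\sqrt n\,\norm{E_L}_F$. Altogether
\[
 \EE\norm{G-\widehat G}_F^2\le5500\,n^3(\veps'\gamma)^2
 \le(\veps\gamma)^2/n,
\]
and Markov's inequality completes the proof.
\end{proof}

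\section{Conclusions and future work}

For symmetric five-point operators in media satisfying (A1) and (A2),
the admissible blocks of the ordinary quadtree have expected rank
$\Or(\log(n/\veps))$, uniformly in the law of the coefficients. This
explains why a coefficient-blind method such as peeling can succeed at
high contrast, although layered media defeat it. In
Algorithm~\ref{alg:peel}, the error passed between levels grows by at
most a power of $n$, which costs only a constant factor in the rank.

The results have limitations. The constant comes in part from a
compactness argument and is of no use for choosing ranks in practice. Our
bound on the largest rank in the tree exceeds the bound on the expected
rank by a factor $\log n$, and we do not know whether this factor is
needed. Nor do we know whether $\kappa$ can be removed in the nonsymmetric
case, or whether (A1) can be weakened to a mixing condition.

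Planarity is used both to extract corridors from a large minor and to
force two families of corridors to meet. The proof therefore says nothing
about three dimensions. An estimate uniform in the law would there
include critical percolation, and it seems to need new ideas.

\begin{thebibliography}{99}

\bibitem{Aiz} M.~Aizenman, On the number of incipient spanning clusters,
Nuclear Phys. B 485 (1997) 551--582.

\bibitem{AB} M.~Aizenman, A.~Burchard, H\"older regularity and dimension
bounds for random curves, Duke Math. J. 99 (1999) 419--453.

\bibitem{AD} S.~Armstrong, P.~Dario, Elliptic regularity and quantitative
homogenization on percolation clusters, Comm. Pure Appl. Math. 71 (2018).

\bibitem{AK} S.~Armstrong, T.~Kuusi, Renormalization group and elliptic
homogenization in high contrast, arXiv:2405.10732.

\bibitem{AGH} R.~Arratia, S.~Garibaldi, A.~W. Hales, The van den
Berg--Kesten--Reimer operator and inequality for infinite spaces,
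Bernoulli 24 (2018) 433--448.

\bibitem{Beb} M.~Bebendorf, Low-rank approximation of elliptic boundary
value problems with high-contrast coefficients, arXiv:1410.3717.

\bibitem{BH} M.~Bebendorf, W.~Hackbusch, Existence of $\mH$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients, Numer. Math. 95 (2003) 1--28.

\bibitem{Borm} S.~B\"orm, Approximation of solution operators of elliptic
partial differential equations by $\mH$- and $\mH^2$-matrices, Numer.
Math. 115 (2010) 165--193.

\bibitem{BHT} N.~Boull\'e, D.~Halikias, A.~Townsend, Elliptic PDE learning
is provably data-efficient, arXiv:2302.12888.

\bibitem{Chen} T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco,
D.~Persson, Near-optimal hierarchical matrix approximation from
matrix-vector products, Proc. SODA, 2025.

\bibitem{FMP} M.~Faustmann, J.~M. Melenk, D.~Praetorius, $\mH$-matrix
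approximability of the inverses of FEM matrices, arXiv:1308.0499.

\bibitem{Fomin} S.~Fomin, Loop-erased walks and total positivity, Trans.
Amer. Math. Soc. 353 (2001) 3563--3583.

\bibitem{GR} L.~Greengard, V.~Rokhlin, A fast algorithm for particle
simulations, J. Comput. Phys. 73 (1987) 325--348.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, J.~A. Tropp, Finding structure
with randomness: probabilistic algorithms for constructing approximate
matrix decompositions, SIAM Rev. 53 (2011) 217--288.

\bibitem{KT} L.~K\"ohler-Schindler, V.~Tassion, Crossing probabilities for
planar percolation, Duke Math. J. 172 (2023).

\bibitem{LLY} L.~Lin, J.~Lu, L.~Ying, Fast construction of hierarchical
matrix representation from matrix-vector multiplication, J. Comput. Phys.
230 (2011) 4071--4087.

\bibitem{LP} R.~Lyons, Y.~Peres, Probability on Trees and Networks,
Cambridge University Press, 2016.

\bibitem{Ma} C.~Ma, A unified framework for multiscale spectral
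generalized FEMs and low-rank approximations to multiscale PDEs,
arXiv:2311.08761.

\bibitem{Reimer} D.~Reimer, Proof of the van den Berg--Kesten conjecture,
Combin. Probab. Comput. 9 (2000) 27--32.

\bibitem{Saunier} A.~Saunier, L.~Agelas, A.~Anciaux Sedrakian, I.~Ben
Gharbia, X.~Claeys, Hierarchical matrix approximability of inverse of
convection dominated finite element matrices, arXiv:2512.04824.

\bibitem{SO} F.~Sch\"afer, H.~Owhadi, Sparse recovery of elliptic solvers
from matrix-vector products, arXiv:2110.05351.

\bibitem{TYUC} J.~A. Tropp, A.~Yurtsever, M.~Udell, V.~Cevher, Practical
sketching algorithms for low-rank matrix approximation, SIAM J. Matrix
Anal. Appl. 38 (2017) 1454--1485.

\bibitem{Yes} A.~Yesypenko, Quasi-optimal randomized recovery of $\mH^2$
matrices, arXiv:2610.04574.

\end{thebibliography}

\end{document}
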